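# A Short Proof of the Consistency of Regret Matching with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cahn [2004] proves that the regrets of a player who follows the simple procedure of Hart and Mas-Colell [2000] vanish almost surely, provided that the influence of any single one of his actions on the other players dies out over time. We give a short, self-contained proof. Along every play, the squared regret is at most a constant times the running average of a bounded sequence. That average can be estimated by conditioning a fixed number of periods back, so the growing blocks and rate estimates of the earlier proofs are not needed. The argument also yields Cahn's theorems on general regret-based strategies, with continuity in place of his Lipschitz conditions.

## 1. Introduction

Consider a game with a finite set of players $N$, finite action sets $S^i$, and payoff functions $u^i:S\to\mathbb R$, where $S:=\prod_{i\in N}S^i$. It is played in periods $t=1,2,\ldots$. The actions chosen in period $t$ are $s_t\in S$, and $h_t:=(s_1,\ldots,s_t)$ is the history.

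We single out a player $i$ and write $u:=u^i$ and $s_t=(j_t,y_t)$, where $j_t\in S^i$ is his action and $y_t\in S^{-i}$ is the joint action of the others. After each history $h_t$ the others draw $y_{t+1}$ from a distribution $\sigma(\cdot\mid h_t)$. They may correlate with one another, but given $h_t$ their draw is independent of that of player $i$.

### 1.1. Regrets and Correlated Equilibria

Let $L$ be the set of pairs $(j,k)$ of distinct actions of player $i$. Define $A_t,D_t,R_t\in\mathbb R^L$ by

$$A_t(j,k):=1_{\{j_t=j\}}\,[u(k,y_t)-u(j,y_t)],\qquad D_t:=\frac1t\sum_{\tau\le t}A_\tau,\qquad R_t:=[D_t]_+,$$

with the positive part taken coordinatewise. The coordinates of $R_t$ are the *regrets* of player $i$.

A distribution $z$ on $S$ is a *correlated equilibrium* (Aumann [1974]) if $\sum_y z(j,y)[u^i(k,y)-u^i(j,y)]\le0$ for all $i,j,k$. For the empirical distribution of $s_1,\ldots,s_t$, this sum is $D_t(j,k)$. Thus, if the regrets of all players vanish, the empirical distribution approaches the set of correlated equilibria.

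### 1.2. Earlier Proofs

Hart and Mas-Colell [2000] (henceforth [**HM1**]) show that all regrets vanish when everyone follows the procedure of Section 2.1. Cahn [2004] (henceforth [**C**]) proves the one-player result, Theorem 3.1 below. He also extends both results to the potentials of Hart and Mas-Colell [2001] (henceforth [**HM2**]).

The proof in [C] adapts the eleven steps of the Appendix of [HM1], which estimate the expected change of a potential over a block of periods. The blocks must grow, but slowly enough that the opponents hardly react within one of them. To arrange this, [C] regularizes the two functions in its hypothesis and builds the block lengths from an inverse function. It then verifies the conditions of a weighted strong law and interpolates between the ends of blocks.

We know of no shorter proof in the literature. Stochastic approximation has been applied to related procedures (Benaïm, Hofbauer and Sorin [2006], Benaïm and Raimond [2008]). However, the general theorem of the latter paper assumes indecomposable transition matrices, and those of regret matching need not be indecomposable.

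Our proof has no blocks. We first telescope the potential along each play, before taking any expectation. What remains is an ordinary average of bounded terms. We condition each term on the history $w$ periods earlier, with $w$ *fixed*, and let $w$ grow only after time has gone to infinity. Errors then need only tend to zero, and their dependence on $w$ is irrelevant.

Several ingredients are borrowed. The quadratic potential, the freezing of the transition matrix, and Lemma 2.1 come from [HM1], and our Step 2 is a rate-free form of Steps $m4$–$m6$ of [C]. Freezing a kernel over a window of fixed length is familiar from adaptive Monte Carlo methods (Roberts and Rosenthal [2007]). Step 1 is in the spirit of the "be the leader" inequality (Kalai and Vempala [2005]).

Sections 2 and 3.1–3.2 contain the complete proof of the main theorem. Section 3.3 answers a question raised in [C], and Section 4 treats general potentials.

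## 2. Preliminaries

Throughout, $o(1)$ denotes a quantity that tends to zero as $t\to\infty$, uniformly over histories, when the lag $w$ is held fixed. We write $\|\cdot\|$ for the Euclidean norm, $U$ for the matrix $(u(j,y))_{j,y}$, and $M:=\max|u|$.

### 2.1. The Hart–Mas-Colell Procedure

In the *Hart–Mas-Colell strategy* (henceforth **HMS**), the first action is arbitrary, and afterwards $\Pr(j_{t+1}=k\mid h_t)=\pi_t(j_t,k)$, where

$$\pi_t(j,k):=\frac{R_t(j,k)}{\mu}\quad(k\ne j),\qquad \pi_t(j,j):=1-\sum_{k\ne j}\pi_t(j,k).\tag{2.1}$$

The constant $\mu>0$ is chosen so that the diagonal entries are positive after every history. These matrices have two properties:

**(P1)** There is $\delta\in(0,1)$ such that $\pi_t(j,j)\ge\delta$ for all $j$ and all histories.

**(P2)** $\pi_{t+1}-\pi_t=o(1)$.

Indeed, $\pi_t(j,j)$ is concave in $D_t$, and $D_t$ is an average of possible values of $D_1$. Hence $\pi_t(j,j)$ is at least the smallest of the finitely many values of $\pi_1(j,j)$, which gives (P1). Property (P2) follows from $D_{t+1}-D_t=(A_{t+1}-D_t)/(t+1)$.

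### 2.2. Two Lemmas

**Lemma 2.1.** *Let $\Pi$ be a stochastic matrix whose diagonal entries are at least $\delta\in(0,1)$. For $w\ge1$, every row of $\Pi^{w+1}-\Pi^w$ has $\ell_1$-norm at most $(\delta w)^{-1/2}$.*

**Proof:** Write $\Pi=\delta I+(1-\delta)B$ with $B$ stochastic. Let $n:=w+1$, and let $Z$ be binomial with parameters $(n,\delta)$. The binomial theorem and the identity $\frac zn\binom nz=\binom{n-1}{z-1}$ give

$$\Pi^{n}=\mathrm E\big[B^{n-Z}\big],\qquad \Pi^{n-1}=\mathrm E\Big[\frac{Z}{n\delta}\,B^{n-Z}\Big].$$

Powers of $B$ are stochastic, so each row of the difference has $\ell_1$-norm at most $\mathrm E|1-Z/(n\delta)|\le\sqrt{\operatorname{Var}Z}/(n\delta)\le(n\delta)^{-1/2}$. ■

The only limit theorem we use is the standard strong law for martingales: the averages of a uniformly bounded martingale difference sequence tend to zero a.s. (see, e.g., Azuma [1967]).

**Lemma 2.2.** *Let $\zeta_t=\zeta_t(h_t)$ be uniformly bounded. If $|\mathrm E[\zeta_{t+w}\mid h_t]|\le\varepsilon+o(1)$ for some $w\ge1$, then $\limsup_T\big|\frac1T\sum_{t\le T}\zeta_t\big|\le\varepsilon$ a.s.*

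**Proof:** As $t$ runs through one residue class modulo $w$, the variables $\zeta_{t+w}-\mathrm E[\zeta_{t+w}\mid h_t]$ are bounded martingale differences. Their averages tend to zero a.s. on each of the $w$ classes, and hence over all $t$. The averages of the conditional expectations are at most $\varepsilon+o(1)$ in absolute value. ■

## 3. Consistency of Regret Matching

### 3.1. Main Result

The hypothesis of [C] on the other players is the following. There are functions $f$ and $g$, with $g(t)\to\infty$, such that

$$\big|\sigma(y\mid h_{t+w-1})-\sigma(y\mid h'_{t+w-1})\big|\le\frac{f(w)}{g(t)}\tag{3.1}$$

for all $t,w\ge1$, all $y\in S^{-i}$, and all pairs of histories that agree except for the action of player $i$ in period $t$.

**Theorem 3.1** (Cahn). *Suppose that player $i$ follows HMS and that the other players satisfy (3.1). Then $R_t\to0$ a.s.*

### 3.2. Proof of Theorem 3.1

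Define the uniformly bounded variables

$$\xi_t:=\sum_k\pi_t(j_t,k)\,[u(k,y_t)-u(j_t,y_t)]=\big[(\pi_t-I)U\big](j_t,y_t).\tag{3.2}$$

Thus $\xi_t$ is what player $i$ would expect to gain by playing his next action one period early. By (2.1), $R_t\cdot A_t=\mu\xi_t$.

- *Step 1: Along every play,* $\displaystyle\|R_T\|^2\le\frac{2\mu}{T}\sum_{t\le T}\xi_t$.

**Proof:** Set $D_0=R_0=0$. We have $R_t\cdot D_t=\|R_t\|^2$ and $R_t\cdot D_{t-1}\le R_t\cdot R_{t-1}$, so

$$t\|R_t\|^2=(t-1)\,R_t\cdot D_{t-1}+R_t\cdot A_t\le\frac{t-1}{2}\big(\|R_t\|^2+\|R_{t-1}\|^2\big)+\mu\xi_t.$$

Hence $t\|R_t\|^2-(t-1)\|R_{t-1}\|^2\le2\mu\xi_t$. Sum over $t\le T$. □

- *Step 2: Fix $w\ge1$. For each $h_t$ there is a distribution $q$ on $S^{-i}$ such that, for all $k$ and $y$,*

$$\Pr\big(s_{t+w}=(k,y)\mid h_t\big)=\pi_t^{\,w}(j_t,k)\,q(y)+o(1),$$

*where $\pi_t^{\,w}$ is the $w$th power of $\pi_t$.*

**Proof:** Put $k_0:=j_t$. Given $h_t$, the continuation $(k_1,b_1),\ldots,(k_w,b_w)$ has probability

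$$\prod_{r=1}^w\pi_{t+r-1}(k_{r-1},k_r)\;\cdot\;\prod_{r=1}^w\sigma\big(b_r\mid h_t,(k_1,b_1),\ldots,(k_{r-1},b_{r-1})\big),$$

with the matrices computed along that continuation. In the first product, replace each $\pi_{t+r-1}$ by $\pi_t$. In the second, replace each $k_l$ by $k_0$, one at a time. By (P2) and (3.1), respectively, each replacement changes a factor by $o(1)$. The factors lie in $[0,1]$ and the number of replacements is fixed, so the probability equals

$$\prod_{r=1}^w\pi_t(k_{r-1},k_r)\cdot Q(b_1,\ldots,b_w)+o(1).$$

Here $Q$ is the distribution of the next $w$ actions of the others when player $i$ keeps playing $k_0$. Sum over the finitely many continuations that end in $(k,y)$, and let $q$ be the last marginal of $Q$. □

- *Step 3:* $\displaystyle\frac1T\sum_{t\le T}\xi_t\to0$ *a.s.*

**Proof:** Fix $w$. By (P2), $\xi_{t+w}=[(\pi_t-I)U](s_{t+w})+o(1)$. Step 2 therefore gives

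$$\mathrm E[\xi_{t+w}\mid h_t]=\big[(\pi_t^{\,w+1}-\pi_t^{\,w})\,Uq\big](j_t)+o(1).$$

The coordinates of $Uq$ lie in $[-M,M]$, so by (P1) and Lemma 2.1,

$$\big|\mathrm E[\xi_{t+w}\mid h_t]\big|\le M(\delta w)^{-1/2}+o(1).\tag{3.3}$$

By Lemma 2.2, almost surely $\limsup_T\big|\frac1T\sum_{t\le T}\xi_t\big|\le M(\delta w)^{-1/2}$ for every integer $w\ge1$. Let $w\to\infty$. □

Steps 1 and 3 prove the theorem. ■

### 3.3. An Extension and a Counterexample

Section 3.4 of [C] asks whether it is enough for $g$ to tend to infinity along a subsequence, and suggests that the density of the subsequence matters. The exact condition is density one.

**Proposition 3.2.** *Let $\mathcal T$ be an infinite set of periods. Theorem 3.1 remains valid with $g(t)\to\infty$ required only along $\mathcal T$ if and only if $\mathcal T$ has density one.*

**Proof:** Step 2 uses (3.1) only for changes in the periods $t+1,\ldots,t+w-1$. If $\mathcal T$ has density one, then for each $w$ the estimate (3.3) holds along a set of periods of density one. The remaining terms are bounded and do not affect the limiting averages in Lemma 2.2.

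For the converse, take two players with actions $0$ and $1$. Let $u$ be $1$ when the actions match and $0$ otherwise. In period $t+1$ the opponent tosses a fair coin if $t\in\mathcal T$, and plays $1-j_t$ if $t\notin\mathcal T$. Then (3.1) holds with $f\equiv1$, $g(t)=t$ on $\mathcal T$, and $g(t)=1$ elsewhere.

The two coordinates of $A_{t+1}$ sum to $1-2u(s_{t+1})$. Given $h_t$, this has mean $0$ if $t\in\mathcal T$, and mean $1-2R_t(j_t,1-j_t)/\mu$ otherwise. By the strong law for martingales,

$$D_T(0,1)+D_T(1,0)-\frac1T\sum_{t<T,\ t\notin\mathcal T}\Big(1-\frac2\mu R_t(j_t,1-j_t)\Big)\to0\quad\text{a.s.}$$

If the complement of $\mathcal T$ has positive upper density, this is incompatible with $R_t\to0$. ■

## 4. General Regret-Based Procedures

### 4.1. The Model

Let $X\subset\mathbb R^L$ be the convex hull of the finitely many possible values of $A_t$. It is compact and contains every $D_t$. Let $C\supseteq\mathbb R^L_-$ be closed and convex, and let $\Lambda:X\cup(\mathbb R^L\setminus C)\to\mathbb R^L$ satisfy:

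**(A1)** On $X$, the map $\Lambda$ is continuous and has nonnegative coordinates.

**(A2)** Outside $C$ we have $\nabla P=\phi\Lambda$, for some differentiable $P:\mathbb R^L\to\mathbb R$ and some continuous $\phi:\mathbb R^L\setminus C\to(0,\infty)$.

**(A3)** $\Lambda(x)\cdot(x-c)>0$ for all $x\notin C$ and $c\in C$.

These hold under conditions (D1)–(D4) of [C, Section 4.2] and the remarks that follow them there. Those conditions also ask that $\Lambda$ and $\nabla P$ be Lipschitz on a compact set containing $X$, which we do not need.

Take $\mu>\max_{x\in X}\max_j\sum_{k\ne j}\Lambda(x)(j,k)$ (cf. [C, footnote 14]). The *simple $\Lambda$-strategy* is (2.1) with $\Lambda(D_t)$ in place of $R_t$. HMS is the case $C=\mathbb R^L_-$, $\Lambda(x)=[x]_+$, $P(x)=\frac12\|[x]_+\|^2$. We number the two results as in [C].

**Theorem 4.1.** *Suppose that each player $i$ follows a simple $\Lambda^i$-strategy, with associated set $C^i$. Then $\operatorname{dist}(D^i_t,C^i)\to0$ a.s. for all $i$.*

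**Theorem 4.2.** *Suppose that player $i$ follows a simple $\Lambda$-strategy and that the other players satisfy (3.1). Then $\operatorname{dist}(D_t,C)\to0$ a.s.*

We prove Theorem 4.2 first. The probabilistic estimate (3.3) carries over unchanged, and what we need is a substitute for Step 1.

### 4.2. Lemma

Let $p(x)$ be the point of $C$ nearest to $x$, and let $H(x):=P(x)-P(p(x))$. Then $H$ is continuous and vanishes on $C$. The following is a form of [HM2, Lemma 2.3], which we prove directly.

**Lemma 4.3.** *Outside $C$ we have $H>0$ and $\nabla H=\phi\Lambda$.*

**Proof:** By (A2) and (A3), $P$ increases strictly along any ray from a point of $C$, once the ray has left $C$. Let $x\notin C$ and $z:=p(x)$. The ray from $z$ through $x$ leaves $C$ at $z$, so $H(x)>0$.

The ray from an interior point $c$ of $C$ through $z$ also leaves $C$ at $z$, so $\nabla P(z)\cdot(c-z)\le0$. This extends to all $c\in C$, because $C$ is the closure of its interior. Taking $c=p(x')$ and using $\|p(x')-p(x)\|\le\|x'-x\|$, we get

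$$P(p(x'))\le P(p(x))+o(\|x'-x\|)\qquad\text{as }x'\to x.$$

So along any segment outside $C$, the continuous function $P\circ p$ has nonpositive upper right derivative everywhere and is therefore nonincreasing. The segment may be traversed in either direction, so $P\circ p$ is locally constant outside $C$. Hence $\nabla H=\nabla P$ there. ■

### 4.3. Proof of Theorem 4.2

Property (P1) holds by the choice of $\mu$, and (P2) by the uniform continuity of $\Lambda$ on $X$. Define $\xi_t$ by (3.2), so that now $\Lambda(D_t)\cdot A_t=\mu\xi_t$. The proof of (3.3) used only (P1), (P2) and (3.1), so (3.3) still holds.

Fix $\varepsilon>0$. Let $V:=[H-\varepsilon]_+^2$, and let $\psi:=2[H-\varepsilon]_+\,\phi$ outside $C$ and $\psi:=0$ on $C$. Both functions vanish on a neighborhood of $C$. Hence $\psi$ is continuous and, by Lemma 4.3, $V$ is differentiable with $\nabla V=\psi\Lambda$ on $X$. The function $\Gamma(x):=\nabla V(x)\cdot x$ is continuous on $X$. By (A3) with $c=0$, it is positive wherever $V$ is.

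Put $e_1:=0$, and for $t\ge2$ define $e_t$ by

$$t\,[V(D_t)-V(D_{t-1})]=e_t-\Gamma(D_t).\tag{4.1}$$

- *Step G1:* $\bar e_t:=\frac1t\sum_{\tau\le t}e_\tau\to0$ *a.s.*

**Proof:** We have $t(D_t-D_{t-1})=A_t-D_{t-1}$, and $\nabla V$ is uniformly continuous on $X$. The mean value theorem therefore gives

$$e_t=\nabla V(D_t)\cdot A_t+o(1)=\mu\,\psi(D_t)\,\xi_t+o(1).$$

For fixed $w$ we have $\psi(D_{t+w})=\psi(D_t)+o(1)$, so (3.3) yields

$$\big|\mathrm E[e_{t+w}\mid h_t]\big|\le\mu M(\delta w)^{-1/2}\max_X\psi+o(1).$$

Apply Lemma 2.2 and let $w\to\infty$. □

- *Step G2: On every play with $\bar e_t\to0$, we have $V(D_t)\to0$.*

**Proof:** Let $W_t:=V(D_t)-\bar e_t$. Since $t(\bar e_t-\bar e_{t-1})=e_t-\bar e_{t-1}$, equation (4.1) becomes

$$t\,(W_t-W_{t-1})=\bar e_{t-1}-\Gamma(D_t).$$

Given $\eta>0$, choose $\gamma>0$ such that $\Gamma\ge2\gamma$ on the compact set $\{x\in X:V(x)\ge\eta/2\}$. Then for all large $t$,

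$$W_t>\eta\quad\text{implies}\quad W_t\le W_{t-1}-\gamma/t.$$

As $\sum1/t=\infty$, there are arbitrarily large $t$ with $W_t\le\eta$. The same implication prevents $W$ from rising above $\eta$ afterwards. Hence $\limsup V(D_t)\le\eta$, and $\eta$ was arbitrary. □

Thus $\limsup H(D_t)\le\varepsilon$ a.s. Taking $\varepsilon=1,\frac12,\frac13,\ldots$ gives $H(D_t)\to0$ a.s. By Lemma 4.3, every limit point of the bounded sequence $D_t$ then lies in $C$. ■

### 4.4. Proof of Theorem 4.1

Fix $i$, and change his action in period $t$ of a history of length $t+w-1$. For any other player $i'$, the last action of $i'$ stays the same, and his vector $D^{i'}_{t+w-1}$ moves by at most $\operatorname{diam}(X^{i'})/t$. By uniform continuity of $\Lambda^{i'}$, his next mixed action changes by $o(1)$, uniformly in $w$. The same is then true of the product $\sigma$ of these mixed actions. So (3.1) holds with $f\equiv1$ and some $g\to\infty$, and Theorem 4.2 applies to player $i$. ■

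In particular, if all players follow HMS, the empirical distribution of play approaches the set of correlated equilibria a.s. This is the Main Theorem of [HM1].

## References

Aumann, R. J. [1974], Subjectivity and Correlation in Randomized Strategies, *Journal of Mathematical Economics* 1, 67–96.

Azuma, K. [1967], Weighted Sums of Certain Dependent Random Variables, *Tôhoku Mathematical Journal* 19, 357–367.

Benaïm, M., J. Hofbauer and S. Sorin [2006], Stochastic Approximations and Differential Inclusions, Part II: Applications, *Mathematics of Operations Research* 31, 673–695.

Benaïm, M. and O. Raimond [2008], A Class of Non Homogeneous Self Interacting Random Processes with Applications to Learning in Games and Vertex-Reinforced Random Walks, arXiv:0806.0806.

Cahn, A. [2004], General Procedures Leading to Correlated Equilibria, *International Journal of Game Theory* 33, 21–40. **[C]**

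Hart, S. and A. Mas-Colell [2000], A Simple Adaptive Procedure Leading to Correlated Equilibrium, *Econometrica* 68, 1127–1150. **[HM1]**

Hart, S. and A. Mas-Colell [2001], A General Class of Adaptive Strategies, *Journal of Economic Theory* 98, 26–54. **[HM2]**

Kalai, A. and S. Vempala [2005], Efficient Algorithms for Online Decision Problems, *Journal of Computer and System Sciences* 71, 291–307.

Roberts, G. O. and J. S. Rosenthal [2007], Coupling and Ergodicity of Adaptive Markov Chain Monte Carlo Algorithms, *Journal of Applied Probability* 44, 458–475.
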